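\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\title{Scaled-bounded activations at initialisation:\\ an elementary proof of the correlation and isometry bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide network initialised on the edge of chaos benefits from an activation function whose linear region is large compared with its biases. Murray, Abrol and Tanner quantified this with two explicit bounds, one on the distance of the correlation function from the identity and one on the moment ratio which governs dynamical isometry. We give a short, self-contained proof of both bounds, for the same activations and with the same constants. The proof uses neither derivatives nor series expansions of the correlation function. Instead it applies one elementary Gaussian inequality twice, and then obtains each constant from a single tail estimate. The same argument covers negative correlations and identifies the exact rate at which the correlation function approaches the identity.
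\end{abstract}

\section{Introduction}\label{sec:intro}
A feedforward network with activation function $\phi$ and widths $N_0,\dots,N_L$ processes an input $\mathbf h^{(0)}$ according to
\begin{equation}\label{eq:network}
\mathbf z^{(l)}=\mathbf W^{(l)}\mathbf h^{(l-1)}+\mathbf b^{(l)},\qquad \mathbf h^{(l)}=\phi(\mathbf z^{(l)}),\qquad l=1,\dots,L.
\end{equation}
At initialisation the weights and biases are centred random variables with variances $\sigma_w^2/N_{l-1}$ and $\sigma_b^2$. When $L$ is large such a network may forget the correlations between its inputs \cite{poole,schoenholz}, and its input-output Jacobian may become badly conditioned \cite{pennington}. For suitable activations these effects are weakened by taking $\sigma_b^2$ small \cite{hayou,pennington}. In \cite{mat}, Murray, Abrol and Tanner showed that one may instead widen an interval $[-a,a]$ on which $\phi$ is linear. Their main theorem controls both effects through the ratio $\sigma_b^2/a^2$.

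The proof in \cite{mat}, which is the only one we know of, has two long steps. The first differentiates the correlation function, integrating by parts piecewise and tracking the boundary terms created by each jump of $\phi'$. The second bounds the fixed point of the variance function by a tangent line construction, whose verification involves differentiating nested Lambert functions. In this paper we remove both steps. The first is replaced by two applications of an inequality which follows at once from Cauchy--Schwarz, by the argument that Chen \cite{chen} and Cacoullos \cite{cacoullos} used for Chernoff's variance inequality \cite{chernoff}. The second is replaced by truncating one integral. No result from \cite{mat}, or from the other works cited, is assumed.

Section \ref{sec:background} introduces the quantities involved and states the theorem, and Section \ref{sec:theory} derives it from two lemmas. The proofs of the lemmas, each a few lines long, are given in the appendices. References to numbered parts of \cite{mat} follow the arXiv version.

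\section{Wide networks at initialisation}\label{sec:background}
We recall the forward pass in Section \ref{subsec:forward} and the backward pass in Section \ref{subsec:backward}, before stating the result in Section \ref{subsec:contribution}. Throughout, $Z\sim\cN(0,1)$.

\subsection{Correlations in the forward pass}\label{subsec:forward}
In the large width model of \cite{poole}, each layer of \eqref{eq:network} updates the variance of a preactivation by
\[
V_\phi(q):=\sigma_w^2\,\expec[\phi(\sqrt q Z)^2]+\sigma_b^2 .
\]
Let $q^*>0$ be a fixed point of $V_\phi$, and normalise the inputs so that the variance is $q^*$ at every layer. The correlation between the preactivations of two inputs is then updated by the correlation function
\begin{equation}\label{eq:R}
R_\phi(\rho):=\frac{\sigma_w^2\,\expec[\phi(U_1)\phi(U_2)]+\sigma_b^2}{q^*},\qquad \rho\in[-1,1],
\end{equation}
where $(U_1,U_2)$ is a centred Gaussian pair with variances $q^*$ and correlation $\rho$. In particular $R_\phi(1)=1$. Correlations survive many layers if $R_\phi$ is close to the identity. In \cite{hayou} the distance between the two was bounded for smooth activations in terms of $\phi''$, and related bounds for the correlation function of an entire network appear in \cite{dks,tat}.

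\subsection{Dynamical isometry and the moment ratio}\label{subsec:backward}
The backward pass is described by
\begin{equation}\label{eq:mu}
\mu_j:=\expec[\phi'(\sqrt{q^*}Z)^{2j}],\qquad \chi_1:=\sigma_w^2\mu_1 .
\end{equation}
The condition $\chi_1=1$ defines the edge of chaos \cite{poole,schoenholz}. Under this condition and with orthogonal weights, the analysis in \cite{pennington} gives the squared singular values of the Jacobian mean one and variance $L(\mu_2/\mu_1^2-1)$. Approximate dynamical isometry therefore calls for a moment ratio $\mu_2/\mu_1^2$ close to one. These interpretations serve only as motivation here, since the theorem is a statement about the integrals \eqref{eq:R} and \eqref{eq:mu}.

\subsection{Contribution: an elementary proof of both bounds}\label{subsec:contribution}
The following class was introduced in \cite[Definition 2.1]{mat}.

\begin{definition}[\textbf{scaled-bounded activations}]\label{def:class}
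A function $\phi:\reals\to\reals$ is a scaled-bounded activation, with parameters $a,k>0$, if
\begin{enumerate}
\item $\phi$ is continuous and odd;
\item $\phi(z)=kz$ for $|z|\le a$, and $|\phi|\le ak$ everywhere;
\item outside a finite set, $\phi$ is twice differentiable and $|\phi'|\le k$.
\end{enumerate}
\end{definition}

Let $W_0:(0,\infty)\to(0,\infty)$ be the inverse of $w\mapsto we^w$. For $y>0$, the function $\Lambda$ of \cite[Lemma 3.4]{mat} is
\begin{equation}\label{eq:Lambda}
\Lambda(y):=W_0\left(\frac2\pi\left(\sqrt{\frac8\pi}\,e^{-\delta^2/2}\Big(\frac1\delta+\delta\Big)\right)^{-2}\right)^{1/2},
\qquad\text{where}\quad \delta:=W_0\left(\frac{2}{\pi y^2}\right)^{1/2}.
\end{equation}

\begin{theorem}[{Murray, Abrol and Tanner \cite[Theorem 2.1]{mat}}]\label{theorem:main}
Consider a scaled-bounded activation $\phi$, a bias variance $\sigma_b^2>0$ and any fixed point $q^*>0$ of $V_\phi$ at which $\chi_1=1$. Put $y:=\sigma_b^2/a^2$. Then
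\begin{equation}\label{eq:corr_bound}
\max_{\rho\in[0,1]}|R_\phi(\rho)-\rho|<\left(\frac8\pi\right)^{1/3}y^{1/3}
\end{equation}
and
\begin{equation}\label{eq:moment_bound}
\left|\frac{\mu_2}{\mu_1^2}-1\right|\le\erf\left(\frac{\Lambda(y)}{\sqrt2}\right)^{-2}-1 .
\end{equation}
\end{theorem}

Our contribution is the proof. As by-products, it improves the exponent $-2$ in \eqref{eq:moment_bound} to $-1$ and answers two questions raised in \cite{mat}, see Corollary \ref{cor:extra}.

\section{Analysis of the rescaled activation}\label{sec:theory}
\subsection{Derivation of Theorem \ref{theorem:main}}
The hypotheses of Theorem \ref{theorem:main} are in force from now on. We first scale away $k$ and $q^*$ by setting
\[
f(z):=\frac{\phi(\sqrt{q^*}z)}{k\sqrt{q^*}},\qquad
x:=\frac{a}{\sqrt{q^*}},\qquad
\eps:=\frac{\sigma_b^2}{q^*}=yx^2,\qquad
m:=\expec[f'(Z)^2].
\]
The function $f$ is odd and $1$-Lipschitz, is the identity on $[-x,x]$, and satisfies $|f|\le x$. Consequently
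\begin{equation}\label{eq:m}
p\le m\le1,\qquad\text{where}\quad p:=\mathbb P(|Z|\le x)=\erf(x/\sqrt2).
\end{equation}
Let $K(\rho):=\expec[f(X)f(Y)]$, where $(X,Y)$ is a centred Gaussian pair with unit variances and correlation $\rho$. The condition $\chi_1=1$ reads $\sigma_w^2k^2=1/m$, so \eqref{eq:R} and the fixed point equation become
\begin{equation}\label{eq:scaled}
R_\phi(\rho)=\eps+\frac{K(\rho)}{m},\qquad 1=\eps+\frac{\expec[f(Z)^2]}{m}.
\end{equation}
The first lemma reduces \eqref{eq:corr_bound} to a bound on $\eps$.

\begin{lemma}\label{lemma:corr}
For all $\rho\in[0,1]$ we have $0\le R_\phi(\rho)-\rho\le\eps$.
\end{lemma}

The proof, in Appendix \ref{app:corr}, splits a standard Gaussian into independent parts of variances $\rho$ and $1-\rho$. Deleting a part of variance $t$ from the argument of $f$ changes its value by at most $tm$ in mean square, and the two parts give the two inequalities. The second lemma locates $x$.

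\begin{lemma}\label{lemma:ratio}
We have $\eps x<\sqrt{8/\pi}$ and $x>\Lambda(y)$.
\end{lemma}

Both bounds are read off from the fixed point equation in Appendix \ref{app:ratio}, where the constant $\sqrt{8/\pi}$ appears as $\expec|Z|^3$. The theorem now follows.

\begin{proof}[Proof of Theorem \ref{theorem:main}]
Lemma \ref{lemma:ratio} gives $\eps^3=y(\eps x)^2<8y/\pi$, which with Lemma \ref{lemma:corr} proves \eqref{eq:corr_bound}. Next, $\mu_2/\mu_1^2=\expec[f'(Z)^4]/m^2$, and $m^2\le\expec[f'(Z)^4]\le m$ by Jensen's inequality and $|f'|\le1$. By \eqref{eq:m} and Lemma \ref{lemma:ratio},
\[
1\le\frac{\mu_2}{\mu_1^2}\le\frac1m\le\frac1p<\erf\left(\frac{\Lambda(y)}{\sqrt2}\right)^{-1}<\erf\left(\frac{\Lambda(y)}{\sqrt2}\right)^{-2},
\]
which proves \eqref{eq:moment_bound}.
\end{proof}

\subsection{Discussion and further consequences}\label{subsec:discussion}
We keep from \cite{mat} the plan of passing through $\sigma_b^2/q^*$ and $a/\sqrt{q^*}$, so that our two lemmas correspond to Lemmas 3.3 and 3.4 there. We also keep the comparison of $|f|$ with $0$ and $x$ outside the linear region, which leads to the first inequality in \eqref{eq:key} below. The remainder of each proof is different.

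For Lemma \ref{lemma:corr}, the route taken in \cite{mat}, following \cite{hayou}, is the formula $R_\phi'(\rho)=\sigma_w^2\expec[\phi'(U_1)\phi'(U_2)]$. Known tools can shorten that route. One may invoke Price's theorem \cite{price} in a form valid for nonsmooth functions. One may also expand $K$ as in \cite{daniely}, which relies on the completeness of the Hermite polynomials, Mehler's identity and the relation between the coefficients of $f$ and $f'$. Our proof needs none of these. Its one integration by parts is applied to a Lipschitz function of a single variable, so neither $\phi''$ nor the jumps of $\phi'$ ever appear.

Those tools do not address Lemma \ref{lemma:ratio}. There the simplification comes from writing the difference in \eqref{eq:key} as a positive integral. We note that the construction in \cite[Appendix B.5]{mat} arrives at a slightly larger lower bound for $x$ than the stated $\Lambda(y)$, namely $g^{-1}((2+\delta^2)y)$ in the notation of Appendix \ref{app:ratio}. Inequality \eqref{eq:final} proves both versions.

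In \cite{mat} it was conjectured that $R_\phi$ converges to the identity uniformly on all of $[-1,1]$ as $y\to0$, and a tighter upper bound on $a/\sqrt{q^*}$ was left to future work. The estimates already obtained settle both points.

\begin{corollary}\label{cor:extra}
The maximum of $|R_\phi(\rho)-\rho|$ equals $\eps$ on $[0,1]$ and $2\eps$ on $[-1,1]$. As $y\to0$, uniformly over all $\phi$ and $q^*$ allowed in Theorem \ref{theorem:main},
\[
\frac{a^2}{q^*}\sim\Lambda(y)^2\sim2\log(1/y),\qquad \eps\sim2y\log(1/y).
\]
\end{corollary}

This corollary plays no part in the proof of Theorem \ref{theorem:main}, and is proved in Appendix \ref{app:extra}.

\section{Conclusion and avenues for future work}
Theorem \ref{theorem:main} rests on three elementary facts: a Cauchy--Schwarz bound for Gaussian increments, Markov's inequality with the third moment of $|Z|$, and the truncation of a positive integral. Oddness is used only for the upper bound in Lemma \ref{lemma:corr}, boundedness only for $x>\Lambda(y)$, and the second derivative not at all. It would be of interest to obtain equally direct estimates at finite width, where the preactivations are no longer exactly Gaussian.

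\appendix
\section{Supporting lemma}
The following is a form of the Gaussian Poincar\'e inequality. The method of proof is that of \cite{chen,cacoullos}.

\begin{lemma}\label{lemma:increment}
Let $f:\reals\to\reals$ be Lipschitz, and let $A,B$ be independent centred Gaussian variables whose variances sum to one. Then
\[
\expec\big[(f(A+B)-f(A))^2\big]\le\Var(B)\,\expec[f'(Z)^2].
\]
\end{lemma}

\begin{proof}
We may assume $\Var(B)>0$. Condition on $A$ and put $h(b):=\int_0^b f'(A+s)^2\,ds$, a Lipschitz function of $b$. Cauchy--Schwarz gives $(f(A+b)-f(A))^2\le b\,h(b)$ for $b$ of either sign. Integrating by parts against the density of $B$,
\[
\expec[B\,h(B)\mid A]=\Var(B)\,\expec[h'(B)\mid A]=\Var(B)\,\expec[f'(A+B)^2\mid A].
\]
Now average over $A$, noting that $A+B\sim\cN(0,1)$.
\end{proof}

\section{Section \ref{sec:theory} proofs}
\subsection{Lemma \ref{lemma:corr}}\label{app:corr}
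\textbf{Lemma \ref{lemma:corr}.} \textit{For all $\rho\in[0,1]$ we have $0\le R_\phi(\rho)-\rho\le\eps$.}

\begin{proof}
Take independent $A\sim\cN(0,\rho)$ and $B,B'\sim\cN(0,1-\rho)$, and let $F:=\expec[f(A+B)\mid A]$. Then
\[
K(\rho)=\expec[f(A+B)f(A+B')]=\expec[F^2].
\]
Since $F$ is the orthogonal projection of $f(A+B)$ onto the square integrable functions of $A$, Lemma \ref{lemma:increment} gives
\[
K(1)-K(\rho)=\expec\big[(f(A+B)-F)^2\big]\le\expec\big[(f(A+B)-f(A))^2\big]\le(1-\rho)m .
\]
Since $f$ is odd, $\expec[f(B)]=0$ and so $F=\expec[f(A+B)-f(B)\mid A]$. Jensen's inequality and Lemma \ref{lemma:increment}, with $A$ and $B$ exchanged, give
\[
K(\rho)\le\expec\big[(f(A+B)-f(B))^2\big]\le\rho m .
\]
By \eqref{eq:scaled}, the last two displays say that $1-R_\phi(\rho)\le1-\rho$ and $R_\phi(\rho)-\eps\le\rho$.
\end{proof}

\subsection{Lemma \ref{lemma:ratio}}\label{app:ratio}
\textbf{Lemma \ref{lemma:ratio}.} \textit{We have $\eps x<\sqrt{8/\pi}$ and $x>\Lambda(y)$.}

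\begin{proof}
By \eqref{eq:scaled}, and as $m\le1$ and $f$ is the identity on $[-x,x]$,
\begin{equation}\label{eq:markov}
\eps\le1-\expec[f(Z)^2]\le\expec[Z^2\mathbf 1_{|Z|>x}]<\frac{\expec|Z|^3}{x}=\frac{\sqrt{8/\pi}}{x}.
\end{equation}

For the second bound let $g(s):=\sqrt{2/\pi}\,e^{-s^2/2}/s$, a decreasing bijection of $(0,\infty)$ with inverse $g^{-1}(u)=W_0(2/(\pi u^2))^{1/2}$. Definition \eqref{eq:Lambda} then amounts to
\[
g(\delta)=y,\qquad g(\Lambda(y))=2(1+\delta^2)y .
\]
Integration by parts gives $\expec[Z^2\mathbf 1_{|Z|\le x}]=p-x^2g(x)$. Using \eqref{eq:m}, \eqref{eq:scaled} and $|f|\le x$, we get
\[
yx^2=\eps\ge m\eps=m-\expec[f(Z)^2]\ge p-\big(p-x^2g(x)\big)-x^2(1-p).
\]
Divide by $x^2$. As $|Z|$ has density $sg(s)$, and $-g'(s)=(s+1/s)g(s)$, this becomes
\begin{equation}\label{eq:key}
y\ge g(x)-(1-p)=\int_x^\infty\big(-g'(s)-sg(s)\big)\,ds=\int_x^\infty\frac{-g'(s)}{1+s^2}\,ds>\frac{g(x)-g(\delta)}{1+\delta^2}.
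\end{equation}
In the last step, if $x<\delta$ we keep only the integral over $[x,\delta]$, and if $x\ge\delta$ the right-hand side is not positive. Substituting $g(\delta)=y$ yields
\begin{equation}\label{eq:final}
g(x)<(2+\delta^2)y<g(\Lambda(y)),
\end{equation}
and hence $x>\Lambda(y)$.
\end{proof}

\subsection{Corollary \ref{cor:extra}}\label{app:extra}
\textbf{Corollary \ref{cor:extra}.} \textit{The maximum of $|R_\phi(\rho)-\rho|$ equals $\eps$ on $[0,1]$ and $2\eps$ on $[-1,1]$. As $y\to0$ we have, uniformly, $x^2\sim\Lambda(y)^2\sim2\log(1/y)$ and $\eps\sim2y\log(1/y)$.}

\begin{proof}
As $f$ is odd, so is $K$. Hence $R_\phi(0)=\eps$, and for $\rho\in[0,1]$ Lemma \ref{lemma:corr} gives
\[
R_\phi(-\rho)+\rho=2\eps-(R_\phi(\rho)-\rho)\in[\eps,2\eps],
\]
with the value $2\eps$ at $\rho=1$. This identifies both maxima.

As $u\to0$ we have $g^{-1}(u)^2\sim2\log(1/u)$. Taking $u=y$ and then $u=2(1+\delta^2)y$ shows that $\delta^2\sim\Lambda(y)^2\sim2\log(1/y)$. In particular $x>\Lambda(y)\ge1$ for small $y$. The integral in \eqref{eq:key} is positive, so $1-p<g(x)$, and \eqref{eq:markov} gives
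\[
yx^2\le\expec[Z^2\mathbf 1_{|Z|>x}]=x^2g(x)+1-p\le2x^2g(x).
\]
Thus $\Lambda(y)<x\le g^{-1}(y/2)$. Both ends depend only on $y$, and their squares are asymptotic to $2\log(1/y)$. The last claim follows from $\eps=yx^2$.
\end{proof}

\end{document}
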